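# A short convergence proof for the Levenberg–Marquardt method in Banach spaces with uniformly convex regularization terms

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin and Yang (Numer Math 133:655–684, 2016) proved that the Levenberg–Marquardt method with a uniformly convex penalty, stopped by the discrepancy principle, converges strongly as the noise level tends to zero. Their theorem concerns an operator from a reflexive space to a uniformly smooth space. It assumes a tangential cone condition, a null space inclusion, a sufficiently close initial guess and suitable parameters. We give a short, self-contained proof of the full theorem under the same hypotheses. The proof compares the outputs of the method at two positive noise levels and shows that the limiting worst-case error is at most a fixed fraction of itself. It needs neither a convergence theorem for exact data nor a diagonal argument.

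**Mathematics Subject Classification** 65J15 · 65J20 · 47J06

## 1 Introduction

A nonlinear inverse problem is commonly modelled by an equation

$$F(x)=y \tag{1.1}$$

in which $y$ is known only through data $y^\delta$ with $\|y^\delta-y\|\le\delta$. When (1.1) is ill-posed, an iterative method has to be stopped early. The basic question is then whether the stopped iterate tends to a solution as $\delta\to0$. This is called the regularization property.

Hanke [4] established this property for a Levenberg–Marquardt scheme in Hilbert spaces. Jin and Yang [8] extended the scheme to Banach spaces $\mathcal X,\mathcal Y$ and to a uniformly convex, possibly non-smooth penalty $\Theta$. Given $x_n$ and a subgradient $\xi_n\in\partial\Theta(x_n)$, their method computes

$$x_{n+1}=\arg\min_{z\in\mathcal X}\Big\{\frac1r\|y^\delta-F(x_n)-L(x_n)(z-x_n)\|^r+\alpha_nD_{\xi_n}\Theta(z,x_n)\Big\}. \tag{1.2}$$

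Here $L(x_n)$ plays the role of the derivative of $F$, and $D_{\xi_n}\Theta$ is the Bregman distance. The parameter $\alpha_n$ may be any number for which the linearized residual lies between two fixed fractions of the current residual. The main result of [8], Theorem 4.7 there, is the regularization property under a tangential cone condition, a null space inclusion, and conditions on the initial guess and the parameters. We restate it as Theorem 4.3 below.

The usual route to such a result goes back to Hanke, Neubauer and Scherzer [5]. One proves convergence for exact data, shows that each noisy iterate approaches a noise-free one, and joins the two facts by monotonicity of the error. For (1.2) this route is long, because the freedom in $\alpha_n$ produces many noise-free sequences. In [8] each of them is shown to converge by a criterion from [7]. A diagonal argument taken from [3] makes this convergence uniform, and a stability lemma transfers it to noisy data.

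Leitão, Margotti and Svaiter [9] treat a similar parameter choice in Hilbert spaces, again through exact-data convergence and stability. Clason and Nhu [2] replace stability by an asymptotic version for a non-smooth problem. Further Banach space developments are found in [10] and in the general inexact Newton framework of [11]. The recent analysis of Ishida and Nagayasu [6] assumes a Hölder stability estimate, which is not available under the hypotheses considered here.

The aim of this paper is to prove the theorem of [8] directly. Our starting point is that $\delta$ is only an upper bound for the noise and enters the method only through the stopping rule. A run at level $\delta$ therefore begins with a complete run at every level $\sigma\ge\delta$. Fix $\sigma$ and let $\delta\to0$. For data in a compact set, the outputs at level $\sigma$ stay in a compact set, and this leads to an estimate of the form

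$$(1+C)\cdot(\text{error at level }\delta)\le C\cdot(\text{error at level }\sigma)+o(1).$$

The limiting worst-case error $d$ thus satisfies $(1+C)d\le Cd$, so it vanishes. The same estimate gives convergence of the values of $\Theta$. We never construct a limiting iteration, so we do not have to verify that limits of admissible parameters are admissible or treat bounded stopping indices separately. All that remains of the stability analysis is the continuity of a single step.

Several ingredients are known, and we reprove them here. The estimates in Sect. 3 are those of [4] and [8, Sect. 3]. The telescoping estimate in Lemma 4.2 originates in [5] and is a form of [8, Lemma 4.9] in which the subtracted term is kept. Lemma 2.1 corresponds to [8, Lemma 2.2], but we prove it by the monotonicity argument familiar from resolvents, cf. [12]. The use of the null space inclusion to identify the limit follows [7, 8]. Our contribution is the argument of Sect. 4, which closes the estimate between two noise levels on itself. We have not seen it used before.

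Section 2 contains the convex analysis that we need. Section 3 describes the method and shows that it is well-defined. The regularization property is proved in Sect. 4.

## 2 Preliminaries

Throughout, $\mathcal X$ is a real reflexive Banach space, $\mathcal Y$ is a real uniformly smooth Banach space, and $1<r<\infty$. Continuity and compactness refer to norm topologies, including on the space $\mathcal L(\mathcal X,\mathcal Y)$ of bounded linear operators. Weak convergence is written $\rightharpoonup$, and $\mathcal N(A)$ is the null space of $A$.

We use the following textbook facts without proof, see [1, 13].

- Bounded sequences in $\mathcal X$ have weakly convergent subsequences, and lower semi-continuous convex functions are weakly lower semi-continuous. Hence a proper, lower semi-continuous, convex, coercive function on $\mathcal X$ has a minimizer.
- If $f$ is convex, continuous and Gâteaux differentiable and $h$ is proper and convex, then $\partial(f+h)=f'+\partial h$.
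- The function $v\mapsto\|v\|^r/r$ is Gâteaux differentiable on $\mathcal Y$. Its derivative, the duality mapping $J:\mathcal Y\to\mathcal Y^*$, is continuous and satisfies $\langle J(v),v\rangle=\|v\|^r$ and $\|J(v)\|=\|v\|^{r-1}$.

The penalty $\Theta:\mathcal X\to(-\infty,\infty]$ is proper, lower semi-continuous and uniformly convex. The last condition means that

$$\Theta(\lambda z+(1-\lambda)x)+\lambda(1-\lambda)\varphi(\|z-x\|)\le\lambda\Theta(z)+(1-\lambda)\Theta(x) \tag{2.1}$$

for all $x,z\in\mathcal X$ and $0<\lambda<1$, where $\varphi:[0,\infty)\to[0,\infty)$ is strictly increasing and $\varphi(0)=0$. We write $\mathcal D(\Theta)$ for the set where $\Theta$ is finite, and

$$\mathcal G:=\{(x,\xi)\in\mathcal X\times\mathcal X^*:\xi\in\partial\Theta(x)\}.$$

For $(x,\xi)\in\mathcal G$ the Bregman distance is

$$D_\xi\Theta(z,x):=\Theta(z)-\Theta(x)-\langle\xi,z-x\rangle\ge0.$$

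Expanding this definition gives, for $(x,\xi),(x',\xi')\in\mathcal G$ and $z\in\mathcal D(\Theta)$,

$$D_{\xi'}\Theta(z,x')-D_\xi\Theta(z,x)+D_\xi\Theta(x',x)=\langle\xi'-\xi,x'-z\rangle. \tag{2.2}$$

In (2.1), bound the first term below by $\Theta(x)+\lambda\langle\xi,z-x\rangle$, subtract $\Theta(x)$, divide by $\lambda$ and let $\lambda\to0$. This yields

$$D_\xi\Theta(z,x)\ge\varphi(\|z-x\|). \tag{2.3}$$

The function $D_\xi\Theta(\cdot,x)$ is convex and vanishes at $x$. Applying (2.3) at the point of the segment $[x,z]$ at distance $s$ from $x$, we therefore obtain

$$D_\xi\Theta(z,x)\ge\frac{\varphi(s)}{s}\|z-x\|\qquad\text{whenever }\|z-x\|\ge s>0. \tag{2.4}$$

The next lemma concerns one step of the method. We use the parameter $t=1/\alpha$, which allows the value $t=0$.

**Lemma 2.1** *For $p=(x,\xi,t,A,b)\in\mathcal G\times[0,\infty)\times\mathcal L(\mathcal X,\mathcal Y)\times\mathcal Y$, the functional*

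$$z\mapsto\frac tr\|b-A(z-x)\|^r+D_\xi\Theta(z,x)$$

*has a unique minimizer $x^+$, and*

$$\xi^+:=\xi+tA^*J\big(b-A(x^+-x)\big)\in\partial\Theta(x^+).$$

*The map $p\mapsto(x^+,\xi^+)$ is continuous, and $(x^+,\xi^+)=(x,\xi)$ when $t=0$.*

*Proof* The functional is proper, lower semi-continuous and strictly convex, and it is coercive by (2.4). It thus has a unique minimizer, which is $x$ when $t=0$. Put

$$g_p(z):=\xi+tA^*J(b-A(z-x)),$$

which is jointly continuous in $(p,z)$. The first term of the functional is convex with derivative $\xi-g_p$. Hence $-g_p$ is monotone, and the optimality condition reads $\xi^+=g_p(x^+)\in\partial\Theta(x^+)$.

Let $z$ and $z'$ be the minimizers for $p$ and $p'$. By (2.2) and the monotonicity of $-g_{p'}$,

$$D_{g_p(z)}\Theta(z',z)\le\langle g_{p'}(z')-g_p(z),z'-z\rangle\le\langle g_{p'}(z)-g_p(z),z'-z\rangle.$$

For any $s>0$, (2.4) now shows that $\|z'-z\|<s$ as soon as $\|g_{p'}(z)-g_p(z)\|<\varphi(s)/s$. Thus $p'\to p$ implies $z'\to z$, and then also $g_{p'}(z')\to g_p(z)$. □

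## 3 The method

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$, and fix an initial guess $(x_0,\xi_0)\in\mathcal G$. The spaces and $\Theta$ are as in Sect. 2. The conditions on $F$ are those of [8].

**Assumption 1** There is $\rho>0$ such that, with $B:=\{x:\|x-x_0\|\le2\rho\}$, the following hold.

(a) $B\subset\mathcal D(F)$, and (1.1) has a solution in $\mathcal D(\Theta)$ within distance $\rho$ of $x_0$.

(b) If $z_k\in\mathcal D(F)$, $z_k\rightharpoonup z$ and $F(z_k)\to v$, then $z\in\mathcal D(F)$ and $F(z)=v$.

(c) There are a continuous map $L:B\to\mathcal L(\mathcal X,\mathcal Y)$ and $0\le\eta<1$ such that

$$\|F(z)-F(x)-L(x)(z-x)\|\le\eta\|F(z)-F(x)\|,\qquad x,z\in B.$$

The tangential cone condition (c) implies

$$(1-\eta)\|F(z)-F(x)\|\le\|L(x)(z-x)\|\le(1+\eta)\|F(z)-F(x)\|,\qquad x,z\in B. \tag{3.1}$$

In particular $F$ is continuous on $B$.

Write $\Theta_0(z):=D_{\xi_0}\Theta(z,x_0)$. The solution to be approximated is an element $x^\dagger$ with

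$$F(x^\dagger)=y,\qquad\Theta_0(x^\dagger)=\min\{\Theta_0(z):z\in\mathcal D(F),\ F(z)=y\}. \tag{3.2}$$

It exists because a minimizing sequence is bounded by (2.4), and its weak cluster points are solutions by (b). We measure the error of a pair $(x,\xi)\in\mathcal G$ by

$$E(x,\xi):=D_\xi\Theta(x^\dagger,x).$$

As in [8], the initial guess is required to satisfy

$$E(x_0,\xi_0)\le\varphi(\rho). \tag{3.3}$$

By (2.3), $E(x,\xi)\le\varphi(\rho)$ implies $\|x-x^\dagger\|\le\rho$. Consequently $\|x_0-x^\dagger\|\le\rho$, and

$$E(x,\xi)\le\varphi(\rho)\quad\Longrightarrow\quad x\in B. \tag{3.4}$$

For $(x,\xi)\in\mathcal G$ with $x\in B$, $t\ge0$ and $v\in\mathcal Y$, let $T(x,\xi,t,v)$ be the pair $(x^+,\xi^+)$ of Lemma 2.1 with $A=L(x)$ and $b=v-F(x)$. The map $T$ is continuous and takes values in $\mathcal G$.

**Algorithm 1** Let $\delta>0$ and data $v=y^\delta$ with $\|v-y\|\le\delta$ be given. Fix $0<\mu_0\le\mu_1<1$ and $\tau>1$. Starting from $(x_0,\xi_0)$, do the following for $n=0,1,\dots$

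1. Put $R_n:=\|v-F(x_n)\|$. If $R_n\le\tau\delta$, set $n_\delta:=n$ and stop with output $(x_n,\xi_n)$.
2. Otherwise choose any $t_n>0$ for which $(x_{n+1},\xi_{n+1}):=T(x_n,\xi_n,t_n,v)$ satisfies
$$\mu_0R_n\le\|e_n\|\le\mu_1R_n,\qquad e_n:=v-F(x_n)-L(x_n)(x_{n+1}-x_n).$$

With $\alpha_n=1/t_n$ this is Algorithm 1 of [8]. Note that

$$\xi_{n+1}-\xi_n=t_nL(x_n)^*J(e_n). \tag{3.5}$$

We call any execution of the algorithm a *run at level $\delta$*, and we write $(x_n^\delta,\xi_n^\delta)$ for its iterates when the level needs to be displayed. The conditions on the parameters are

$$\eta<\frac13,\qquad\eta<\mu_0\le\mu_1<1-2\eta,\qquad\tau>\frac{1+\eta}{\mu_0-\eta}. \tag{3.6}$$

They give

$$\gamma:=\eta+\frac{1+\eta}{\tau}<\mu_0,\qquad c:=\mu_0^{r-1}(\mu_0-\gamma)>0,\qquad q:=\frac{\mu_1+\eta}{1-\eta}<1.$$

**Lemma 3.1** *Let Assumption 1, (3.3) and (3.6) hold. Suppose that $(x,\xi)\in\mathcal G$, $x\in B$, $\|v-y\|\le\delta$ and $R:=\|v-F(x)\|>\tau\delta$. For $t\ge0$ put*

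$$(x(t),\xi(t)):=T(x,\xi,t,v),\qquad e(t):=v-F(x)-L(x)(x(t)-x).$$

*If $\|e(t)\|\ge\mu_0R$, then*

$$D_\xi\Theta(x(t),x)+c\,tR^r\le E(x,\xi)-E(x(t),\xi(t)). \tag{3.7}$$

*Moreover, $\|e(t)\|=\mu_0R$ for some $t>0$.*

*Proof* Let $w:=v-F(x)-L(x)(x^\dagger-x)$. Assumption 1(c) gives $\|w\|\le\delta+\eta(R+\delta)\le\gamma R$. Since $L(x)(x(t)-x^\dagger)=w-e(t)$, the identity (2.2) with $z=x^\dagger$ yields

$$\begin{aligned}E(x(t),\xi(t))-E(x,\xi)+D_\xi\Theta(x(t),x)&=t\langle J(e(t)),w-e(t)\rangle\\&\le-t\|e(t)\|^{r-1}\big(\|e(t)\|-\gamma R\big).\end{aligned}$$

This proves (3.7). Because $E\ge0$, (3.7) cannot hold for large $t$, so $\|e(t)\|<\mu_0R$ for such $t$. As $e$ is continuous and $\|e(0)\|=R$, the intermediate value theorem gives the last assertion. □

**Proposition 3.2** *Let Assumption 1, (3.3) and (3.6) hold. Then Algorithm 1 is well-defined. In every run, $x_n\in B$ and $E_n:=E(x_n,\xi_n)\le\varphi(\rho)$ for $n\le n_\delta$, and*

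$$c\,t_nR_n^r\le E_n-E_{n+1},\qquad n<n_\delta. \tag{3.8}$$

*There are finite numbers $\bar t(\delta)$ and $N(\delta)=O(1+|\log\delta|)$, independent of the data and of the choices in step 2, such that $t_n\le\bar t(\delta)$ and $n_\delta\le N(\delta)$.*

*Proof* Suppose that $E_n\le\varphi(\rho)$ and $R_n>\tau\delta$. Then $x_n\in B$ by (3.4). By Lemma 3.1 an admissible $t_n$ exists, and every admissible $t_n$ satisfies (3.8). Hence $E_{n+1}\le\varphi(\rho)$, and the first assertions follow by induction from (3.3). From (3.8) we also get

$$t_n\le\bar t(\delta):=\frac{\varphi(\rho)}{c(\tau\delta)^r}.$$

Finally, Assumption 1(c) gives

$$R_{n+1}\le\|e_n\|+\eta\|F(x_{n+1})-F(x_n)\|\le\mu_1R_n+\eta(R_n+R_{n+1}),$$

that is, $R_{n+1}\le qR_n$. We may therefore take for $N(\delta)$ the least integer $N\ge0$ with $q^N(\|y-F(x_0)\|+\delta)\le\tau\delta$. □

## 4 Convergence analysis

In this section Assumption 1, (3.3) and (3.6) are in force. For a compact set $Z\subset\mathcal Y$ containing $y$ and for $\delta>0$, define

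$$S_\delta:=\{\text{outputs of all runs at level }\delta\text{ with data }v\in Z,\ \|v-y\|\le\delta\}.$$

This set is nonempty, since $v=y$ is allowed. By Proposition 3.2, every $(x,\xi)\in S_\delta$ satisfies $x\in B$ and $E(x,\xi)\le\varphi(\rho)$. We first show that $S_\delta$ is relatively compact, then compare two of these sets, and finally prove the theorem.

### 4.1 The outputs at a fixed noise level

**Lemma 4.1** *For each $\delta>0$, the set $S_\delta$ is relatively compact in $\mathcal X\times\mathcal X^*$.*

*Proof* Put $K_0:=\{(x_0,\xi_0)\}$ and

$$K_{n+1}:=T\big(K_n\times[0,\bar t(\delta)]\times Z\big)\cap(B\times\mathcal X^*).$$

Since $T$ is continuous and $B$ is closed, each $K_n$ is a compact subset of $\mathcal G$. By Proposition 3.2, the $n$th iterate of any run in the definition of $S_\delta$ lies in $K_n$, and $S_\delta\subset K_0\cup\dots\cup K_{N(\delta)}$. □

### 4.2 A comparison of two noise levels

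**Lemma 4.2** *Let $0<\delta\le\sigma$ and $C:=8/c$. For every $(x,\xi)\in S_\delta$ there is $(x',\xi')\in S_\sigma$ such that*

$$\langle\xi-\xi',x-x^\dagger\rangle\le C\big(E(x',\xi')-E(x,\xi)\big). \tag{4.1}$$

*Proof* Take a run at level $\delta$ with data $v\in Z$ and output $(x,\xi)$. Let $m\le n_\delta$ be the first index with $R_m\le\tau\sigma$. Since $\|v-y\|\le\sigma$ and step 2 does not involve the level, the first $m$ steps form a run at level $\sigma$. Thus $(x',\xi'):=(x_m,\xi_m)\in S_\sigma$.

For $n<n_\delta$, both $\|v-F(x)\|$ and $\|v-y\|$ are at most $\tau\delta<R_n$. Hence (3.1) gives

$$\|L(x_n)(x-x^\dagger)\|\le(1+\eta)\big(\|F(x)-F(x_n)\|+\|y-F(x_n)\|\big)\le8R_n.$$

By (3.5), $\|e_n\|\le R_n$ and (3.8),

$$\langle\xi_{n+1}-\xi_n,x-x^\dagger\rangle\le8\,t_nR_n^r\le C(E_n-E_{n+1}).$$

Summing over $m\le n<n_\delta$ proves (4.1). □

### 4.3 Regularization property

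The following is Theorem 4.7 of [8].

**Theorem 4.3** *Let $\mathcal X$ be reflexive, let $\mathcal Y$ be uniformly smooth, and let $\Theta$ be proper, lower semi-continuous and uniformly convex in the sense of (2.1). Let Assumption 1, (3.3) and (3.6) hold, and suppose that*

$$\mathcal N(L(x^\dagger))\subset\mathcal N(L(x))\qquad\text{for all }x\in B\cap\mathcal D(\Theta). \tag{4.2}$$

*Then, for any data with $\|y^\delta-y\|\le\delta$ and any admissible choices in step 2, the output of Algorithm 1 satisfies*

$$\lim_{\delta\to0}\|x^\delta_{n_\delta}-x^\dagger\|=0,\qquad\lim_{\delta\to0}\Theta(x^\delta_{n_\delta})=\Theta(x^\dagger),\qquad\lim_{\delta\to0}D_{\xi^\delta_{n_\delta}}\Theta(x^\dagger,x^\delta_{n_\delta})=0.$$

*Proof* It suffices to consider a sequence of runs whose levels tend to zero. Their data converge to $y$, so together with $y$ they form a compact set $Z$. With this $Z$, define

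$$d(\sigma):=\sup_{S_\sigma}E,\qquad d:=\inf_{\sigma>0}d(\sigma)\in[0,\varphi(\rho)].$$

Let $\delta_k\to0$ and $(z_k,\zeta_k)\in S_{\delta_k}$ be arbitrary, and put

$$a_k:=E(z_k,\zeta_k),\qquad b_k:=\Theta_0(z_k)-\Theta_0(x^\dagger).$$

We claim that

$$\liminf_{k\to\infty}b_k\ge0\qquad\text{and}\qquad\limsup_{k\to\infty}\big((1+C)a_k+b_k\big)\le Cd. \tag{4.3}$$

Every subsequence of $\{z_k\}\subset B$ has a weakly convergent subsequence, so in proving (4.3) we may assume that $z_k\rightharpoonup z\in B$.

The stopping rule gives $\|F(z_k)-y\|\le(1+\tau)\delta_k$, and hence $L(x^\dagger)(z_k-x^\dagger)\to0$ by (3.1). Therefore $z-x^\dagger\in\mathcal N(L(x^\dagger))$, and (3.1) shows that $F(z)=y$. Weak lower semi-continuity and (3.2) give

$$\liminf_{k\to\infty}\Theta_0(z_k)\ge\Theta_0(z)\ge\Theta_0(x^\dagger),$$

which is the first part of (4.3).

For the second part, fix $\sigma>0$. For large $k$, let $(z_k',\zeta_k')\in S_\sigma$ be the pair that Lemma 4.2 assigns to $(z_k,\zeta_k)$. By (2.2) and (4.1),

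$$a_k+b_k=\langle\zeta_k-\xi_0,z_k-x^\dagger\rangle\le C\big(d(\sigma)-a_k\big)+\langle\zeta_k'-\xi_0,z_k-x^\dagger\rangle. \tag{4.4}$$

By (3.5), $\zeta_k'-\xi_0$ is a finite sum of elements of the ranges of operators $L(x)^*$ with $x\in B\cap\mathcal D(\Theta)$. By (4.2) it annihilates $z-x^\dagger$. The last term of (4.4) therefore equals $\langle\zeta_k'-\xi_0,z_k-z\rangle$. This tends to zero, because $z_k\rightharpoonup z$ and the $\zeta_k'$ lie in a compact subset of $\mathcal X^*$ by Lemma 4.1. Thus

$$\limsup_{k\to\infty}\big((1+C)a_k+b_k\big)\le C\,d(\sigma).$$

Taking the infimum over $\sigma$ completes the proof of (4.3).

We apply (4.3) twice. First choose $(z_k,\zeta_k)\in S_{1/k}$ with $a_k\ge d-1/k$, which is possible since $d(1/k)\ge d$. Then (4.3) gives $(1+C)d\le Cd$, so $d=0$.

Next let $(z_k,\zeta_k)$ be the outputs of the given runs. Since $a_k\ge0$ and $d=0$, (4.3) forces $a_k\to0$ and $b_k\to0$. By (2.3) we obtain $\|z_k-x^\dagger\|\to0$, and finally

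$$\Theta(z_k)-\Theta(x^\dagger)=b_k+\langle\xi_0,z_k-x^\dagger\rangle\to0.\qquad\square$$

The two remarks below are not needed for the theorem.

*Remark 4.4* Under the hypotheses of Theorem 4.3, the uniform convergence for exact data [8, Proposition 4.4] follows from the proof above. Take $Z=\{y\}$. Given $\varepsilon>0$, the identity $d=0$ provides $\sigma$ with $d(\sigma)<\varepsilon$. Consider any sequence generated by step 2 with $v=y$, continued as a constant if its residual vanishes. It reaches $S_\sigma$ within $N(\sigma)$ steps, and $E$ does not increase along it by Lemma 3.1. Hence $E(x_n,\xi_n)<\varepsilon$ for all $n\ge N(\sigma)$, whichever sequence is taken.

*Remark 4.5* Theorem 4.3 remains true if (3.6) is weakened to

$$\eta<\mu_0\le\mu_1<1,\qquad\tau>\frac{1+\eta}{\mu_0-\eta}.$$

The conditions $\eta<1/3$ and $\mu_1<1-2\eta$ served only to produce $N(\delta)$, and Sect. 4 uses only that this number is finite. A finite bound can instead be obtained by counting steps as in [9, Theorem 2.6].

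Indeed, (3.1) with $x=x_0$ shows that $F$ is bounded on $B$. For $x\in B$ and $\|h\|\le2\rho$, write $L(x)h=L(x)(x_0+h-x)-L(x)(x_0-x)$. Then (3.1) shows that $\|L(x)\|\le M$ on $B$ for some $M>0$. For $n<n_\delta$ we have

$$M\|x_{n+1}-x_n\|\ge R_n-\|e_n\|\ge(1-\mu_1)\tau\delta.$$

By (3.7) and (2.3), each step lowers $E$ by at least $\varphi((1-\mu_1)\tau\delta/M)$. Therefore

$$n_\delta\le\frac{\varphi(\rho)}{\varphi\big((1-\mu_1)\tau\delta/M\big)}.$$

The logarithmic bound of Proposition 3.2 is not asserted in this wider range.
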